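# Flatness and endogenous dynamic extensions for null controllable networks of linear hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers networks of one-dimensional linear hyperbolic PDEs with an arbitrary static interconnection, any number of boundary inputs and no relation between the transport times. The velocities do not vanish, the in-domain couplings are Lipschitz continuous, and the velocities of two coupled components are either identical or nowhere equal. For this class, four properties are proved to be equivalent: null controllability in some finite time, a Hautus inequality, flatness, and finite-time stabilizability by an endogenous dynamic extension made of transport equations. The flat output and the parametrization are convolutions with compactly supported measures. Hence, they lose no regularity, and the result holds in every $L^p$, $1\le p<\infty$. The main tool is a Wiener–Hopf factorization whose middle factor is unimodular instead of diagonal. It is also shown that the compactly supported distributions on the line form a Hermite ring, which gives a flatness criterion for the smooth solutions of PDE-ODE and delay systems. An example shows that a flat output may require infinitely many point delays.

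## 1 Introduction

A finite-dimensional linear system is controllable if and only if it is flat (see [10]). The dynamic extensions associated with a flat output are endogenous, i.e., their states are functions of the plant variables.

Gehring, Deutscher and Irscheid [13] developed dynamic extensions by transport equations for hyperbolic PDEs that are fully actuated at one boundary. They close by pointing to the relation with endogenous and exogenous feedback and to multivariable flatness-based control. Under full actuation, a boundary value is a flat output. Recent multivariable controller forms [8,19] also start from an available flat output. For a network with fewer inputs, however, the very existence of a flat output is in question.

For commensurate delays, and for networks with constant coefficients and commensurate lengths, the relevant operator rings are Bézout domains. There, controllability leads to a free module and thus to a flat output (see [14,22]). Without commensurability, freeness over the polynomial ring in the delays is a restrictive property (see [9]), and a pointwise rank test does not even ensure controllability (see [21]). The closest results for this case are due to Chitour, Fueyo, Mazanti and Sigalotti [6] and to Fueyo and Chitour [12]. They characterize the $L^1$ exact controllability of difference equations by a Hautus test and a Bézout identity over compactly supported measures. The stabilization of networks with in-domain couplings is studied in [3]. A Bézout identity only shows that the system module is stably free. This suffices for flatness with one input, while several inputs lead to a problem of Quillen–Suslin type.

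This paper solves that problem for networks with Lipschitz couplings in which coupled velocities are identical or nowhere equal. Every such network that is null controllable is flat, and it is stabilized in finite time by an endogenous extension that stores only boundary values. Both properties are characterized by one Hautus inequality. The proof is an existence proof and does not optimize the settling time.

The main obstacle is that almost periodic matrix functions need not have a Wiener–Hopf factorization (see [2]). For topological reasons, they cannot even be approximated by factorable ones in general (see [4]). It is shown here that the obstacle disappears if the middle factor may be any compactly supported matrix measure with a compactly supported inverse. Then, only the scalar condition on the determinant remains. To the best of the author's knowledge, this factorization theorem is new as well.

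Section 2 states the problem, and Section 3 derives the factorization. Flat outputs and controllers are obtained in Section 4, which contains the main result, Theorem 13, and the treatment of PDE-ODE systems. Section 5 gives an example.

*Notation:* Measures and distributions on $\mathbb R$ are real, their product is the convolution with unit $1=\delta_0$, and $\hat\mu(s)=\int e^{-st}\mu(dt)$. A star denotes their action on signals. For $\alpha\in\mathbb R$, let $\mathcal A=\mathcal A^\alpha$ be the Banach algebra of measures without singular continuous part for which $\|\mu\|_\alpha=\int e^{-\alpha t}|\mu|(dt)$ is finite. Atoms may accumulate. Taking the atomic part $\mu_a$ is a homomorphism. The following subalgebras are used:

- $\mathcal A_+$ and $\mathcal A_-$: support in $[0,\infty)$ and in $(-\infty,0]$, respectively;
- $\mathcal A_\ge$ and $\mathcal A_\le$: support bounded below and bounded above, respectively;
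- $\mathcal M=\mathcal A_\ge\cap\mathcal A_\le$: compact support.

The ring $\mathcal M$ does not depend on $\alpha$. By the uniqueness of inverses in $\mathcal A$,

$$GL_m(\mathcal A_\ge)\cap GL_m(\mathcal A_\le)=GL_m(\mathcal M).\tag{1}$$

The ring of compactly supported distributions is $\mathcal E'$. The elements $k\in\mathcal E'$ with $\hat k(i\omega)=O(1/|\omega|)$ are $L^2$ functions and form an ideal $\mathcal I$ of $\mathcal M$.

An elementary matrix has the form $I+a\,e_ie_j^\top$, $i\ne j$. A row is unimodular if its entries generate the unit ideal. A matrix is completable if it is the upper block row of an invertible matrix. A ring is Hermite if every right invertible matrix over it is completable. The smallest singular value is $\sigma_{\min}$, and $c,C$ are positive constants that may change from line to line.

## 2 Problem statement

Consider the network

$$\partial_t x(z,t)=\Lambda(z)\partial_z x(z,t)+A(z)x(z,t),\tag{2a}$$
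$$x_{\rm in}(t)=Q\,x_{\rm out}(t)+Bu(t)\tag{2b}$$

with $z\in[0,1]$, state $x(z,t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^m$. The entries of $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ belong to $C^1([0,1])$. The first $n_-$ of them are positive and the others negative, where $0\le n_-\le n$. With the corresponding coordinate projections $\Pi_-$ and $\Pi_+$,

$$x_{\rm in}=\Pi_-x(1,\cdot)+\Pi_+x(0,\cdot),\qquad x_{\rm out}=\Pi_-x(0,\cdot)+\Pi_+x(1,\cdot).$$

The real matrices $Q$ and $B$ are arbitrary. Thus, (2) covers any finite graph once each edge is scaled to the unit interval.

**Assumption 1.** $A$ is Lipschitz continuous. If $a_{ij}\not\equiv0$, then either $\lambda_i\equiv\lambda_j$ or $\lambda_i(z)\ne\lambda_j(z)$ for all $z$.

This assumption is made throughout. Let $1\le p<\infty$. For $x(\cdot,0)=x_0\in L^p$ and $u\in L^p_{\rm loc}$, the method of characteristics gives a unique solution, and

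$$\sup_{t\le T}\|x(\cdot,t)\|_{L^p}+\sup_z\|x(z,\cdot)\|_{L^p(0,T)}\le C_T\big(\|x_0\|_{L^p}+\|u\|_{L^p(0,T)}\big).\tag{3}$$

The network is *null controllable in $L^p$* if there is a $T>0$ such that every $x_0\in L^p$ is steered to $x(\cdot,T)=0$ by some $u\in L^p(0,T)$.

A solution defined for all $t\in\mathbb R$ is called complete. It is determined by $q=\operatorname{col}(x(0,\cdot),u)$ (see Section 3.1). The network is *flat* if there are matrices $Y$ and $N$ over $\mathcal M$ such that $y=Y*q$ maps the complete solutions bijectively onto $L^p_{\rm loc}(\mathbb R)^m$, with inverse $q=N*y$.

The controllers of interest have the form

$$\partial_t w(z,t)=-\tfrac1T\,\partial_z w(z,t),\qquad w(0,t)=\operatorname{col}(x(0,t),u(t)),\tag{4a}$$
$$u(t)=v(t)+\int_{(0,1]}K(dz)\,w(z,t),\tag{4b}$$

with some $T>0$, a finite matrix measure $K$ and a new input $v$. Equation (4b) holds for almost every $t$. Along complete solutions, $w(z,t)=q(t-Tz)$. Hence, $w$ and $v$ are functions of the plant variables on a finite time window, which makes the extension (4) *endogenous*.

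A flat output and a controller are obtained in three steps:

1. The network is written as a convolution equation $R*q=0$, and flatness is identified with the completability of $R$.
2. A factorization theorem is used to complete the atomic part of $R$. The remaining part, which is caused by the in-domain couplings, is then absorbed by column operations.
3. The completion is made causal, which yields (4).

**Remark 2.** The systems of [13] have the form (2) with $m=n_-$, and $x_-(0,\cdot)$ is a flat output for them. In general, no selection of boundary values is a flat output (see Section 5). △

## 3 Factorization with a unimodular middle factor

### 3.1 Preliminary reduction to convolution equations

Let $\hat\Phi(z,s)$ be the solution of

$$\partial_z\hat\Phi=\Lambda^{-1}(sI-A)\hat\Phi,\qquad\hat\Phi(0,s)=I,\tag{5}$$

and put

$$\phi_i(z)=\int_0^z\frac{d\zeta}{\lambda_i(\zeta)},\qquad \ell=\int_0^1\max_i\frac{dz}{|\lambda_i(z)|},\qquad\tau_-=\sum_{i\le n_-}\phi_i(1).$$

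With $z$ as the evolution variable, (2a) is a well-posed, time-invariant Cauchy problem with finite propagation speed. Therefore,

$$x(z,\cdot)=\Phi(z)*x(0,\cdot),\tag{6}$$

where $x(0,\cdot)$ is arbitrary. The boundary condition (2b) becomes

$$R*q=0,\qquad R=[P,\ -B],\qquad P=K_0+K_1\Phi(1),\tag{7}$$

with $K_0=\Pi_+-Q\Pi_-$ and $K_1=\Pi_--Q\Pi_+$. For a solution defined only on $t\ge0$, both (6) and (7) hold on $t>\ell$.

**Lemma 3 (System matrix).** *The entries of $\Phi(z)$ and $R$ belong to $\mathcal M$ and are supported in $[-\ell,\ell]$. The matrix $R_a$ has finitely many atoms, and $R-R_a$ has entries in $\mathcal I$. Moreover, $\det P$ is supported in $[-\tau_-,\infty)$ and has a nonzero atom at $-\tau_-$.*

**Proof.** Write $-\Lambda^{-1}A=C_0+C_1$, where $C_0$ contains the entries with $\lambda_i\equiv\lambda_j$. The solution of (5) with $C_1$ omitted is

$$\hat\Phi_a(z,s)=\operatorname{diag}(e^{s\phi_i(z)})H(z),\qquad H'=C_0H,\quad H(0)=I.$$

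By Assumption 1, there is a Lipschitz matrix $\Gamma$ with $\Gamma\Lambda^{-1}-\Lambda^{-1}\Gamma=C_1$. For $s=i\omega$, the function $(I+\Gamma/s)\hat\Phi_a$ satisfies the equation and the initial condition in (5) up to $O(1/|\omega|)$. The propagator of (5) is bounded uniformly in $\omega$, because $i\omega\Lambda^{-1}$ is skew-Hermitian. Hence, $\hat\Phi-\hat\Phi_a=O(1/|\omega|)$. Both functions are entire and bounded by $Ce^{\ell|\operatorname{Re}s|}$ by Gronwall's inequality. The Paley–Wiener theorem gives the first two claims.

The matrix of all $k\times k$ minors of $\hat\Phi$ solves a linear ODE whose coefficient is the sum of a matrix independent of $s$ and a diagonal matrix with entries $s\sum_{i\in S}1/\lambda_i$, $|S|=k$. These sums do not exceed $\sum_{i\le n_-}1/\lambda_i$. Thus, every minor of $\hat\Phi(1,s)$ is $O(e^{\tau_-\operatorname{Re}s})$ for $\operatorname{Re}s\ge0$. The same holds for $\det\hat P$, which is a linear combination of these minors and of $1$. This proves the claim on the support.

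Finally, $\hat\Phi_a(1,s)=\operatorname{diag}(\hat\Phi_a^-,\hat\Phi_a^+)$ is block diagonal, and

$$\hat P_a\operatorname{diag}\big((\hat\Phi_a^-)^{-1},I\big)\to K_0\Pi_++K_1\Pi_-=I\qquad(\operatorname{Re}s\to\infty).$$

As $\det\hat\Phi_a^-$ is a nonzero multiple of $e^{s\tau_-}$, the atom of $\det P$ at $-\tau_-$ does not vanish. □

**Lemma 4 (Flatness and completion).** *The network (2) is flat if and only if $R$ is completable over $\mathcal M$. In particular, flatness does not depend on $p$.*

**Proof.** If $V=\operatorname{col}(R,Y)\in GL_{n+m}(\mathcal M)$, let $N$ consist of the last $m$ columns of $V^{-1}$. Then, $Y$ and $N$ have the required properties.

Conversely, let $Y$ define a flat output and suppose that $\hat V(s)q_0=0$. The real and imaginary parts of $q_0e^{st}$ are complete solutions with $y=0$, so $q_0=0$. Hence, $\det\hat V$ is an entire function of exponential type without zeros. By Hadamard's theorem, it is a nonzero multiple of $e^{-\tau s}$, and its boundedness on the imaginary axis forces $\tau\in\mathbb R$. Thus, $\det V$ is invertible in $\mathcal M$. □

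### 3.2 Idea of the factorization

Suppose that $R$ has been completed over $\mathcal A_\ge$ and over $\mathcal A_\le$, i.e., on a right and on a left half-plane. The two completions differ by a matrix $W\in GL_m(\mathcal A)$. If $W$ can be split into a factor over $\mathcal A_\ge$ and a factor over $\mathcal A_\le$, they can be made equal, and (1) applies. This kind of patching goes back to Cartan [5] and Horrocks [17].

Matrices close to $I$ can always be split. It therefore suffices to approximate $W$, normalized to determinant one, by elements of $SL_m(\mathcal M)$. For a product of elementary matrices, one simply truncates the entries. However, a matrix involving $k$ independent delays $\tau=(\tau_1,\dots,\tau_k)$ defines a map from a $k$-torus into $SL_m(\mathbb C)$. If this map is not null-homotopic, no product of elementary matrices is close to it.

The way out is that the basic homotopy classes do not change when $\tau$ is replaced by $M\tau$, with a rational matrix $M$ of determinant one. For $k\ge2$, such a matrix can make all delays shorter. Repeating this step compresses the topologically nontrivial factor towards $t=0$. Each step splits off a product of elementary matrices, and these can be truncated to intervals of summable length. Summable supports play a similar role in Gromov's localized Nash iteration [15, Sect. 2.3].

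### 3.3 Derivation of the approximation

Multiplication by $e^{-\alpha t}$ is an isometric isomorphism from $\mathcal A^\alpha$ onto $\mathcal A^0$ that preserves supports. Hence, let $\alpha=0$ for the rest of Section 3.

A function is called *symmetric* if $g(-\omega)=\overline{g(\omega)}$. Let $\mathcal P_k$ be the algebra of smooth symmetric functions on $\mathbb R^k$ that are $2\pi J\mathbb Z^k$-periodic for some integer $J\ge1$. Such a function has a Fourier series $g=\sum_\nu g_\nu e^{-i\nu\cdot\omega}$ with real coefficients. For $\tau\in\mathbb R^k$, define

$$g[\tau]=\sum_\nu g_\nu\,\delta_{\nu\cdot\tau}\in\mathcal A.$$

The map $g\mapsto g[\tau]$ is a homomorphism, and $(g\circ M)[\tau]=g[M\tau]$ for rational matrices $M$. With a constant $C_g$ independent of $\tau$ and $r>0$,

$$\|g[\tau]\|\le C_g,\qquad\big\|g[\tau]\big|_{\{|t|>r\}}\big\|\le C_g|\tau|/r,\tag{8}$$

because $\sum(1+|\nu|)|g_\nu|<\infty$.

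Below, $X$ is a torus $\mathbb R^k/2\pi J\mathbb Z^k$ or the circle $\mathbb R\cup\{\infty\}$. Correspondingly, $\mathcal D$ is the algebra of smooth symmetric functions or of Fourier transforms of $\mathbb R\delta_0+L^1(\mathbb R)$. In both cases, $\mathcal D$ is dense in the continuous symmetric functions on $X$ and contains the inverse of each element without zeros. In the second case, the latter is Wiener's lemma.

**Lemma 5 (Elementary factors).** *If $g\in SL_m(\mathcal D)$ is homotopic to $I$ through continuous symmetric maps $X\to SL_m(\mathbb C)$, then $g$ is a product of elementary matrices over $\mathcal D$. Such a homotopy always exists if $X$ is a circle or a point.*

**Proof.** A matrix of determinant one that is uniformly close to $I$ is a product of elementary matrices. This follows from Gaussian elimination and the fact that $\operatorname{diag}(a,a^{-1})$ is such a product. Subdividing the homotopy thus factors $g$ over the continuous symmetric functions. Approximate the entries of the factors by elements of $\mathcal D$. The remaining factor lies in $SL_m(\mathcal D)$ and is uniformly close to $I$, so it factors over $\mathcal D$.

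A symmetric map on a circle amounts to a path in $SL_m(\mathbb C)$ with both ends in $SL_m(\mathbb R)$. It can be contracted to $I$ because $SL_m(\mathbb R)$ is connected and $SL_m(\mathbb C)$ is simply connected. □

Call $g\in SL_m(\mathcal P_k)$ a *bump* if it is $2\pi\mathbb Z^k$-periodic and equals $I$ on the boundary of $[-\pi,\pi]^k$. The next proof is a symmetric version of the classical argument that maps to a sphere are classified by their degree.

**Lemma 6 (Change of delays).** *Let $g$ be a bump, $k\ge2$ and $M\in SL_k(\mathbb Q)$. Then, $(g\circ M)^{-1}g$ is a product of elementary matrices over $\mathcal P_k$.*

**Proof.** Choose an even $J$ such that $\frac J2M$ is an integer matrix, and let $X=\mathbb R^k/2\pi J\mathbb Z^k$. By Lemma 5, it suffices to join $g$ to $g\circ M$ by a symmetric homotopy on $X$.

Let $\gamma$ equal $g$ on $[-\pi,\pi]^k$ and $I$ elsewhere. For a finite set $Z=-Z\subset X$, a matrix $L\in SL_k(\mathbb R)$ and $\varepsilon>0$, let $g_{Z,L,\varepsilon}(\omega)$ equal $\gamma(L(\omega-\zeta)/\varepsilon)$ on each cell $\zeta+\varepsilon L^{-1}[-\pi,\pi]^k$, $\zeta\in Z$, and $I$ outside these cells. As long as the cells do not overlap, this is a continuous symmetric map that depends continuously on the data. One has

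$$g=g_{Z_0,I,1},\qquad g\circ M=g_{Z_1,M,1},$$

where $Z_0$ and $Z_1$ are the images of $2\pi\mathbb Z^k$ and $2\pi M^{-1}\mathbb Z^k$ in $X$.

Both sets have $J^k$ points, as $\det M=1$. Both contain the image of $\pi J\mathbb Z^k$, which is the fixed set of $\omega\mapsto-\omega$. Their other points form equally many pairs $\pm\zeta$. Such pairs are the points of a connected manifold of dimension $k\ge2$, namely $X$ without the fixed set, modulo the sign. Hence, $Z_0$ can be moved to $Z_1$ through symmetric sets without collisions.

Now decrease $\varepsilon$, move $Z_0$ to $Z_1$, join $I$ to $M$ in $SL_k(\mathbb R)$, and increase $\varepsilon$ to $1$ again. If $\varepsilon$ is small enough during the two middle steps, the cells never overlap. □

**Lemma 7 (Compression).** *Let $g$ be a bump, $k\ge2$ and $\tau\in\mathbb R^k$. Then, $g[\tau]$ is a norm limit of elements of $SL_m(\mathcal M)$.*

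**Proof.** For every unit vector $e$, some $M\in SL_k(\mathbb R)$ satisfies $|Me|<1/4$. By density, $M$ can be taken in $SL_k(\mathbb Q)$. By compactness, a finite set of such matrices serves all $e$. Choose $M_j$ from this set such that

$$\tau^0=\tau,\qquad\tau^{j+1}=M_j\tau^j,\qquad|\tau^j|\le4^{-j}|\tau|,$$

and put $G_j=g[\tau^j]$. Fix $r\ge1$. The constants below do not depend on $j$ or $r$.

By (8), the norms of $G_j^{\pm1}$ are bounded. Moreover,

$$G_{j+1}^{-1}G_j=\big((g\circ M_j)^{-1}g\big)[\tau^j].$$

By Lemma 6, this is a product of a bounded number of elementary matrices with entries $a[\tau^j]$, where $a$ ranges over a finite subset of $\mathcal P_k$. Restrict each of these entries to $|t|\le r2^{-j}$ and denote the resulting product by $U_j$. Then, $\det U_j=1$, the support of $U_j$ lies in $|t|\le Cr2^{-j}$, and (8) gives

$$\|U_j-G_{j+1}^{-1}G_j\|\le C\,\frac{4^{-j}}{r2^{-j}}=\frac{C\,2^{-j}}{r}.$$

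Define $F_0=G_0$ and $F_j=G_jU_{j-1}\cdots U_0$. It follows that

$$F_{j+1}=(G_{j+1}U_jG_j^{-1})F_j,\qquad\|G_{j+1}U_jG_j^{-1}-I\|\le C\,2^{-j}/r.$$

Thus, $F_j$ converges in norm to some $F\in SL_m(\mathcal A)$ with $\|F-g[\tau]\|\le C/r$.

The products $U_{j-1}\cdots U_0=G_j^{-1}F_j$ are bounded in norm and supported in one interval $|t|\le Cr$. By (8), the mass of $G_j$ outside $[-1,1]$ tends to zero. Hence, $F$ is supported in $|t|\le Cr+1$, so $F\in SL_m(\mathcal M)$. Letting $r\to\infty$ proves the claim. □

### 3.4 Result of the factorization

It remains to decompose a general matrix into bumps. This uses the splitting of maps from a torus into a group that underlies Fox's torus homotopy groups [11].

**Theorem 8 (Density).** *$SL_m(\mathcal M)$ is dense in $SL_m(\mathcal A)$.*

**Proof.** The closure $\mathcal G$ of $SL_m(\mathcal M)$ is a group. By truncation, it contains all elementary matrices over $\mathcal A$.

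Let $W\in SL_m(\mathcal A)$. Then, $\det W_a=1$, and $W_a^{-1}W$ has entries in $\mathbb R\delta_0+L^1$. By Lemma 5, the latter matrix belongs to $\mathcal G$. It remains to treat $W_a$.

Approximate $W_a$ by a matrix $W'$ with finitely many atoms. Their positions generate a free abelian group with a basis $\tau_1,\dots,\tau_d$. Thus, $W'=g'[\tau]$ for a trigonometric polynomial $g'$, and the independence of the $\tau_i$ gives $\sup|\det g'-1|\le\|\det W'-1\|$, which is small. Dividing the first row of $g'$ by $\det g'$ yields a $2\pi\mathbb Z^d$-periodic $g\in SL_m(\mathcal P_d)$, with $g[\tau]$ arbitrarily close to $W_a$.

For $S\subset\{1,\dots,d\}$, let $g|_S$ result from setting $\omega_i=\pi$ for all $i\notin S$. Go through the subsets in order of increasing size. At $S$, put $g_S=g|_S$ for the current $g$, and replace $g$ by $g_S^{-1}g$. By induction, the current function satisfies $g|_{S'}=I$ for every $S'$ already treated. Indeed, $S\cap S'$ was treated before $S$, so $g_S|_{S'}=I$. Consequently, the original function is the product of the $g_S$, and each $g_S$ with $S\neq\emptyset$ is a bump in the variables indexed by $S$.

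Lemma 5 for $|S|\le1$ and Lemma 7 for $|S|\ge2$ show that $g_S[\tau]\in\mathcal G$. Hence, $g[\tau]\in\mathcal G$ and $W_a\in\mathcal G$. □

Call a scalar *factorable* if it has the form $d_+d_0d_-$ with $d_\pm\in GL_1(\mathcal A_\pm)$ and $d_0\in GL_1(\mathcal M)$. These scalars form a group.

**Theorem 9 (Factorization).** *A matrix $W\in GL_m(\mathcal A)$ can be written as*

$$W=W_+\,U\,W_-,\qquad W_\pm\in GL_m(\mathcal A_\pm),\quad U\in GL_m(\mathcal M),$$

*if and only if $\det W$ is factorable.*

**Proof.** Necessity follows by taking determinants. Conversely, let $\det W=d_+d_0d_-$ and $\Delta(d)=\operatorname{diag}(d,1,\dots,1)$. By Theorem 8,

$$W=\Delta(d_+)\,W'\,U'\,\Delta(d_0d_-)$$

with $U'\in SL_m(\mathcal M)$ and $W'$ as close to $I$ as desired.

Every matrix over $\mathcal A$ is uniquely the sum of a part $a_+$ carried by $[0,\infty)$ and a part $a_-$ carried by $(-\infty,0)$. Thus, the derivative at zero of $(a_+,a_-)\mapsto(I+a_+)(I+a_-)$ is an isomorphism. The inverse function theorem gives the classical splitting $W'=(I+a_+)(I+a_-)$ with small $a_\pm$ (cf. [7]). Hence, $W=W_+F$ with $W_+\in GL_m(\mathcal A_+)$ and $F\in GL_m(\mathcal A_\le)$.

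The determinant of $F$ is factorable. The same argument, after transposition and reversal of time, gives $F=UW_-$ with $W_-\in GL_m(\mathcal A_-)$ and $U\in GL_m(\mathcal A_\ge)$. Since $U=FW_-^{-1}$ also lies in $GL_m(\mathcal A_\le)$, (1) yields $U\in GL_m(\mathcal M)$. □

## 4 Flat outputs and dynamic feedback controllers

Two known corona theorems are used. Both are stated in the literature for complex coefficients, and their real versions follow by taking real parts.

- **(C1)** A matrix $R$ over $\mathcal A_-^\alpha$, with no more rows than columns, has a right inverse over $\mathcal A_-^\alpha$ if $\sigma_{\min}(\hat R(s))$ is bounded away from zero on $\operatorname{Re}s\le\alpha$ (see [20], up to a shift of $s$ and reversal of time).
- **(C2)** A row $(f_1,\dots,f_k)$ over $\mathcal E'$ is unimodular if and only if $\sum_j|\hat f_j(s)|\ge c\,e^{-C\varpi(s)}$ on $\mathbb C$ for some $c,C>0$ (Hörmander [16]). Here,

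$$\varpi(s)=|\operatorname{Re}s|+\log(2+|s|).\tag{9}$$

### 4.1 Completion of the atomic part

The following lemma is an analogue of Horrocks' theorem on monic polynomials (see [17,18]). It is not tied to the network (2).

**Lemma 10 (Atoms at both ends).** *Let $R=[P,\ -B]$ be an $n\times(n+m)$ matrix over $\mathcal M$. Assume that $\det P\neq0$ has atoms at the smallest and at the largest point of its support, and that $\sigma_{\min}(\hat R(s))$ is bounded away from zero on every vertical strip. Then, $R$ is completable over $\mathcal M$.*

**Proof.** Factoring out the first atom of $\det P$ leaves $1+\mu$, with $\mu$ carried by $(0,\infty)$ and $\|\mu\|_\alpha\to0$ for $\alpha\to\infty$. The last atom is treated alike. Hence,

$$\det P\in GL_1(\mathcal M)\,GL_1(\mathcal A_\pm^\alpha)\quad\text{for all sufficiently large }\pm\alpha.\tag{10}$$

*Normalization.* First, take $\alpha$ very negative, so that $P\in GL_n(\mathcal A_\le)$. Theorem 9 gives $P=W_+UW_-$. By (1),

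$$L=(W_+U)^{-1}=W_-P^{-1}\in GL_n(\mathcal M).$$

The matrix $LP=W_-$ is compactly supported in $(-\infty,0]$. Its atom at $0$ is invertible, because $\mu\mapsto\mu(\{0\})$ is a homomorphism on $\mathcal A_-$. Replace $R$ by $LR\operatorname{diag}(I,\delta_{-h}I)$ with a large $h$. This preserves completability, (10) and the bound on strips. Now $R$ is supported in $(-\infty,0]$, and $\hat P(s)$ tends uniformly to an invertible matrix for $\operatorname{Re}s\to-\infty$.

*Completion on two half-planes.* From here on, let $\alpha$ be large and positive. Then,

$$V_+=\begin{bmatrix}P&-B\\0&I\end{bmatrix}\in GL_{n+m}(\mathcal A_\ge).\tag{11}$$

By (C1), $RX=I$ for some $X$ over $\mathcal A_-$. The matrices $R_\rho=e^{\rho t}R$ and $X_\rho=e^{\rho t}X$ satisfy $R_\rho X_\rho=I$. They depend continuously in norm on $\rho\in[0,\infty]$, where $R_\infty$ and $X_\infty$ are the atoms at $0$. The idempotents $I-X_\rho R_\rho$ lie on a continuous path in a Banach algebra and are therefore similar. Hence, the kernel of $R$ over $\mathcal A_-$ is free of rank $m$, like that of the constant matrix $R_\infty$. If the columns of $N_-$ are a basis of this kernel, then

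$$V_-=[X,\ N_-]^{-1}\in GL_{n+m}(\mathcal A_-)$$

has the upper block row $R$.

*Patching.* As the upper block rows agree,

$$V_+V_-^{-1}=\begin{bmatrix}I&0\\ *&W\end{bmatrix},\qquad\det W=\frac{\det P}{\det V_-}.$$

This determinant is factorable. Theorem 9 gives $W=W_1W_2$ with $W_1\in GL_m(\mathcal A_\ge)$ and $W_2\in GL_m(\mathcal A_\le)$. Replace $V_+$ by $\operatorname{diag}(I,W_1^{-1})V_+$ and $V_-$ by $\operatorname{diag}(I,W_2)V_-$, so that $W$ becomes $I$. Split the new lower left block into $Z_++Z_-$ with $Z_\pm$ over $\mathcal A_\pm$. Then,

$$\begin{bmatrix}I&0\\-Z_+&I\end{bmatrix}V_+=\begin{bmatrix}I&0\\Z_-&I\end{bmatrix}V_-.$$

This matrix has the upper block row $R$ and belongs to $GL_{n+m}(\mathcal M)$ by (1). □

### 4.2 Completion in the presence of in-domain couplings

With in-domain couplings, the support of $\det P$ need not end in an atom. This case is handled by a quantitative version of the general position argument behind Bass' stable range theorem (see [1,18]).

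**Lemma 11 (Shortening a row).** *Let $(f_1,f_2,f_3)$ be unimodular over $\mathcal E'$. Then, there are $a_j=\beta_j\delta_0+\gamma_j\delta_0'$, $j=1,2$, with real $\beta_j,\gamma_j$, such that $(f_1+a_1f_3,\ f_2+a_2f_3)$ is unimodular over $\mathcal E'$.*

**Proof.** Choose the four coefficients independently and uniformly in $[0,1]$, and put $g_j=f_j+a_jf_3$. Tile $\mathbb C$ by unit squares. For the square with center $s_0$, let $L=C_0e^{C_0\varpi(s_0)}$. By (C2) and the Paley–Wiener estimates, $C_0\ge1$ can be fixed such that, on every square and for all choices of the coefficients,

$$|\hat f_1|+|\hat f_2|+|\hat f_3|\ge1/L,\qquad|\hat a_j|\le L,\qquad|\hat g_j'|\le L.$$

Put $\eta=\varepsilon L^{-11}$ with $0<\varepsilon\le1/8$. Call the square bad if $|\hat g_1|,|\hat g_2|\le\eta$ at one of its points.

Take a regular grid in the square with a mesh between $\eta/(2L)$ and $\eta/L$. In a bad square, $|\hat g_1|,|\hat g_2|\le2\eta$ at some grid point $s$. There,

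$$1/L\le4\eta+(2L+1)|\hat f_3(s)|,$$

so $|\hat f_3(s)|\ge1/(6L^2)$. Hence, $\beta_j+\gamma_js$ lies within the distance $r=12L^2\eta$ of the non-random point $-\hat f_j(s)/\hat f_3(s)$ for $j=1,2$. The imaginary part confines $\gamma_j$ to an interval of length $2r/|\operatorname{Im}s|$. For given $\gamma_j$, the real part confines $\beta_j$ to an interval of length $2r$. At a fixed grid point, this event thus has a probability of at most

$$4r^2\min\{1,\ 4r^2/|\operatorname{Im}s|^2\}.$$

The sum over one vertical grid line is at most $Cr^2(1+rL/\eta)\le Cr^2L^3$, and there are at most $3L/\eta$ such lines. Therefore, the square is bad with a probability of at most $CL^8\eta=C\varepsilon L^{-3}$.

Since $L\ge2+|s_0|$, the sum over all squares is less than one for small $\varepsilon$. Thus, for some choice of the coefficients, $|\hat g_1|+|\hat g_2|\ge\varepsilon L^{-11}$ on every square, and (C2) applies. □

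Let $\mathcal B=\mathbb R\delta_0+\mathcal I$, which is a subring of $\mathcal M$.

**Lemma 12 (Hermite rings).**

*(i) A row over $\mathcal B$ with first entry in $1+\mathcal I$ is unimodular over $\mathcal B$ if it is unimodular over $\mathcal E'$.*

*(ii) The rings $\mathcal E'$ and $\mathcal B$ are Hermite.*

**Proof.** (i) Let $f_1=1-k$ with $k\in\mathcal I$, and let $\sum g_jf_j=1$ with $g_j\in\mathcal E'$. For large $l$, all $k^lg_j$ belong to $\mathcal I$. The claim follows from

$$1=(1+k+\dots+k^{l-1})f_1+\sum_j(k^lg_j)f_j.$$

(ii) By induction on the number of rows, it suffices to complete a single row $(f_1,\dots,f_d)$ with $\sum g_jf_j=1$. This is trivial for $d=1$. For $d=2$, append $(-g_2,g_1)$. Let $d\ge3$ and $f=\sum_{j\ge3}g_jf_j$.

Over $\mathcal E'$, apply Lemma 11 to $(f_1,f_2,f)$. Adding $a_jf$ to $f_j$, $j=1,2$, is a sequence of elementary column operations, after which the first two entries form a unimodular row. Further elementary operations turn the third entry into $1$ and all others into $0$. Hence, the row is completable.

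Over $\mathcal B$, the row is nonzero modulo $\mathcal I$. After multiplication by a constant invertible matrix, $f_1=1-k$ with $k\in\mathcal I$. As $k\equiv1$ modulo $f_1$, the row $(f_1,f_2,k^2f)$ is unimodular, and Lemma 11 applies to it. Since $a_jk^2\in\mathcal I$, adding $a_jk^2f$ to $f_j$ is a sequence of column operations over $\mathcal B$ that keeps the first entry in $1+\mathcal I$. By (i), the first two entries then form a unimodular row over $\mathcal B$, and the proof ends as before. □

### 4.3 Controllability, flatness and finite-time stabilization

**Theorem 13 (Main result).** *For the network (2) under Assumption 1, the following statements are equivalent.*

*(a) The network is null controllable in $L^p$ for some $p\in[1,\infty)$.*

*(b) There are $c,C>0$ such that*

$$\sigma_{\min}\big[\hat P(s),\ -B\big]\ge c\,e^{-C|\operatorname{Re}s|},\qquad s\in\mathbb C.\tag{12}$$

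*(c) The network is flat.*

*(d) There are a controller (4) and a time $T_*$ with the following property for every $p\in[1,\infty)$. The closed loop has a unique solution for all initial states $x_0,w_0\in L^p$ and all $v\in L^p_{\rm loc}$, and $v=0$ implies $x(\cdot,t)=0$ and $w(\cdot,t)=0$ for $t\ge T_*$.*

*In this case, the controller can be chosen such that $v$ is a flat output. With its parametrization $N$, every closed-loop solution satisfies $q=N*v$ on $t\ge T_*$.*

**Proof.** *(a) ⇒ (b).* Let $T$ be a control time. By the open mapping theorem, null controls can be chosen with $\|u\|\le C\|x_0\|$. Treating real and imaginary parts separately extends this to complex data.

Fix $s\in\mathbb C$ and $b\in\mathbb C^n$. Let $z_i$ be the inflow end of the $i$-th component, and let $\vartheta_i$ be the affine function that equals $1$ at $z_i$ and $0$ at the other end. Define

$$\tilde x_i(z)=b_i\,\vartheta_i(z)\,e^{s(\phi_i(z)-\phi_i(z_i))},\qquad f=\Lambda\tilde x'+A\tilde x-s\tilde x.$$

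Then, $\tilde x_{\rm in}=b$ and $\tilde x_{\rm out}=0$. The terms of $f$ containing the factor $s$ cancel, so $\|f\|_\infty\le Ce^{C|\operatorname{Re}s|}|b|$.

Steer $x_0=-f$ to zero, and let $\hat x,\hat u$ be the Laplace transforms of this solution over $[0,T]$. They satisfy $\Lambda\hat x'+A\hat x-s\hat x=f$ and $\hat x_{\rm in}=Q\hat x_{\rm out}+B\hat u$. Therefore, $\tilde x-\hat x=\hat\Phi(\cdot,s)\xi$ with $\xi=\tilde x(0)-\hat x(0)$, and

$$\hat P(s)\xi+B\hat u=b.$$

By (3), $|\xi|+|\hat u|\le Ce^{C|\operatorname{Re}s|}|b|$. As $b$ is arbitrary, (12) follows.

*(b) ⇒ (c).* For fixed $s$, Dirichlet's approximation theorem gives $\omega_j\to\infty$ with $\hat R_a(s+i\omega_j)\to\hat R_a(s)$. By the Riemann–Lebesgue lemma, $\hat R(s+i\omega_j)$ has the same limit. Hence, $R_a$ satisfies (12) as well. By Lemma 3, $\det P_a$ is a nonzero finite sum of atoms. Thus, Lemma 10 provides a completion $V_0\in GL_{n+m}(\mathcal M)$ of $R_a$.

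The matrix

$$R'=RV_0^{-1}=[I,\ 0]+(R-R_a)V_0^{-1}$$

has entries in $\mathcal B$ and satisfies an inequality of the form (12). By the Cauchy–Binet formula, the squared moduli of the maximal minors of $\hat R'$ add up to at least $\sigma_{\min}(\hat R')^{2n}$. So these minors form a unimodular row over $\mathcal E'$ by (C2). The first minor lies in $1+\mathcal I$, so the row is unimodular over $\mathcal B$ by Lemma 12(i). Combining the adjugates of the maximal submatrices then gives a right inverse of $R'$ over $\mathcal B$.

By Lemma 12(ii), $R'$ has a completion $V'\in GL_{n+m}(\mathcal B)$. Hence, $V'V_0$ completes $R$ over $\mathcal M$, and Lemma 4 gives (c).

*(c) ⇒ (d).* Let $V=\operatorname{col}(R,Y)\in GL_{n+m}(\mathcal M)$. The task is to make $Y$ causal. By Lemma 3, $\det P\in GL_1(\mathcal M)GL_1(\mathcal A_+)$ for large $\alpha$, so the matrix $V_+$ in (11) is invertible over $\mathcal A_\ge$. Consequently,

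$$VV_+^{-1}=\begin{bmatrix}I&0\\Z&D^{-1}\end{bmatrix},\qquad Y=ZR+[0,\ D^{-1}],$$

with $Z$ over $\mathcal A_\ge$ and $D\in GL_m(\mathcal A_\ge)$. The determinant $\det D=\det P/\det V$ is factorable. Theorem 9 gives $D=D_+F$ with $D_+\in GL_m(\mathcal A_+)$ and $F\in GL_m(\mathcal A_\le)$. Moving a constant matrix into $F$ ensures $D_+(\{0\})=I$. By (1), $F=D_+^{-1}D\in GL_m(\mathcal M)$. After replacing $Y$ by $FY$, one may thus assume $D=D_+$.

Let $Z_0$ be the restriction of $Z$ to $(-\infty,\ell+2]$, which has compact support. Replace $Y$ by

$$Y-Z_0R=(Z-Z_0)R+[0,\ D_+^{-1}].$$

This is again a completion of $R$ over $\mathcal M$. The first summand on the right is supported in $[2,\infty)$. Hence, the new matrix $Y=[Y_1,\ Y_2]$ is supported in some interval $[0,T]$, the block $Y_1$ vanishes on $[0,1]$, and $Y_2-I$ is carried by $(0,T]$.

Let $K$ be the image of $-Y|_{(0,T]}$ under $t\mapsto t/T$, and extend $q$ to $[-T,0)$ by $q(-Tz)=w_0(z)$. Then, (4) reads

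$$Y_1*x(0,\cdot)+Y_2*u=v,\qquad t\ge0.\tag{13}$$

On each interval $[j,j+1]$, the first term is known from earlier times. Convolution with $Y_2-I$ is a contraction in $L^p$ with a sufficiently strong exponential weight. So (13) determines $u$ on $[j,j+1]$, and (2) then determines $x$. This proves existence and uniqueness.

By (7) and (13), $V*q=\operatorname{col}(0,v)$ on $t>\ell$. If $V^{-1}$ is supported in $[-\ell',\ell']$ and $N$ consists of its last $m$ columns, then $q=N*v$ on $t>\ell+\ell'$. For $v=0$, (6) and $w(z,t)=q(t-Tz)$ show that both states vanish from $T_*=2\ell+\ell'+T$ on. This proves (d) and the last assertion of the theorem.

*(d) ⇒ (a).* The closed-loop input for $w_0=0$ and $v=0$ is a null control. □

**Remark 14.** By Theorem 13, null controllability in some finite time does not depend on $p$. Since $Y$ and $N$ are measures, the correspondence between $q$ and $y$ also preserves continuity and $C^k$ regularity. Moreover, any controller that drives every initial state of (2) to zero in a fixed time with $L^p$ inputs implies (a). Thus, whenever an exogenous controller achieves this, an endogenous one does too, possibly in a longer time. △

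### 4.4 Flat outputs for PDE-ODE systems

Let the nodes carry an ODE, so that (2b) is replaced by

$$\dot\xi=F\xi+Gx_{\rm out}+B_0u,\qquad x_{\rm in}=Qx_{\rm out}+H\xi+Bu.$$

By (6), $q=\operatorname{col}(\xi,x(0,\cdot),u)$ again satisfies an equation $R*q=0$, now with $R$ over $\mathcal E'$. The same is true for retarded and neutral systems with arbitrary point and distributed delays of bounded length. If derivatives are admitted in the flat output and in the parametrization, no further structure is needed.

**Theorem 15 (Smooth signals).** *Let $R$ be an $n\times(n+m)$ matrix over $\mathcal E'$. There are matrices $Y,N$ over $\mathcal E'$ such that $y=Y*q$ maps the smooth solutions of $R*q=0$ bijectively onto $C^\infty(\mathbb R)^m$, with inverse $q=N*y$, if and only if*

$$\sigma_{\min}(\hat R(s))\ge c\,e^{-C\varpi(s)},\qquad s\in\mathbb C,$$

*for some $c,C>0$.*

**Proof.** The inequality and (C2), applied to the maximal minors, give a right inverse of $R$. By Lemma 12(ii), $R$ is completable, which yields $Y$ and $N$ as in Lemma 4.

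Conversely, the proof of Lemma 4 shows that $\operatorname{col}(R,Y)$ is invertible over $\mathcal E'$, since polynomial growth on the imaginary axis also forces $\tau\in\mathbb R$. The Paley–Wiener estimate for the inverse gives the inequality. □

In contrast to Theorem 13, this flat output may lose derivatives, and no well-posed feedback is asserted.

## 5 Example

Consider three loops with rationally independent transport times $\tau_1=1$, $\tau_2>0$ and $\tau_3=\tau\in(0,1)$:

$$\tau_i\,\partial_tx_i=-\partial_zx_i,\qquad x(0,t)=\operatorname{diag}(1,1,\rho)\,x(1,t)+\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix}u(t),$$

where $0<|\rho|<1$. Here, $P=\operatorname{diag}(p_1,p_2,p_3)$ with

$$p_1=1-\delta_1,\qquad p_2=1-\delta_{\tau_2},\qquad p_3=1-\rho\,\delta_\tau.$$

Both inputs are needed for (12), because $\hat P(0)$ has rank one.

With $\{\cdot\}$ denoting the fractional part, define the measures

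$$\mu=\sum_{k\ge0}\rho^k\delta_{\{k\tau\}},\qquad\nu=\sum_{k\ge1,\ \{k\tau\}<\tau}\rho^k\delta_{\{k\tau\}},$$

which are supported in $[0,1]$. The number $\{(k-1)\tau\}+\tau$ equals $\{k\tau\}+1$ if $\{k\tau\}<\tau$, and it equals $\{k\tau\}$ otherwise. This gives $\mu p_3-\nu p_1=1$. Writing $q_i=x_i(0,\cdot)$, a flat output is

$$y_1=\mu*q_1-\nu*q_3,\qquad y_2=q_2,$$

with the parametrization

$$q_1=p_3*y_1+\nu p_2*y_2,\qquad q_2=y_2,\qquad q_3=p_1*y_1+\mu p_2*y_2$$

and $u_i=p_i*q_i$, $i=1,2$. By Theorem 13, the network is stabilized in finite time by a controller (4).

The infinitely many atoms cannot be avoided. Suppose that a flat output $Y$ has finitely many, and let $V=\operatorname{col}(R,Y)$. By the proof of Lemma 4, $\det V_a=(\det V)_a$ is a single nonzero atom. By rational independence, there is a group homomorphism $\chi:\mathbb R\to\mathbb C\setminus\{0\}$ with $\chi(\tau_1)=\chi(\tau_2)=1$ and $\chi(\tau_3)=1/\rho$. The substitution $\delta_t\mapsto\chi(t)$ is a ring homomorphism on finite sums of atoms, so it maps $V_a$ to an invertible matrix. However, it maps $R$ to $[0,\ -B]$, which has rank two instead of three. Hence, finitely many point delays together with integrable kernels never provide a flat output for this network.

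## 6 Concluding remarks

For linear hyperbolic networks satisfying Assumption 1, null controllability, flatness and finite-time stabilizability by an endogenous extension coincide, regardless of the graph, the number of inputs and the transport times. Hence, dynamic extensions by transport equations, as advocated in [13], apply well beyond full actuation, and a flat output exists whenever such a network is null controllable.

Several questions remain open. The proof gives no explicit bound on the settling time, and the robustness with respect to errors in the transport times is not studied. It is also not decided here whether a static feedback of the plant state, given by a measure in $z$, can replace (4). Finally, Lemma 10 and Theorem 13 complete special classes of matrices over $\mathcal M$. Whether $\mathcal M$ itself is a Hermite ring, as $\mathcal E'$ is, is not settled by these results.
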